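\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Qf}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\LR}{\mathcal{LR}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Sharp Recovery Guarantees for\\ Fast Robust PCA on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast Robust PCA on Graphs (FRPCAG) extracts a low-rank matrix from corrupted data with an $\ell_1$ loss and two graph Laplacian penalties. Its known guarantee has three weaknesses: it controls only the part of the solution outside the low-rank space, it grows with the magnitude of the outliers, and it does not say how many outliers are tolerated. In this paper we remove all three. We bound the full recovery error in every entrywise $\ell_q$ norm, for outliers of any magnitude, provided that the corrupted entries carry less than half of the energy of every matrix that is low-rank on the graphs. For normalized Laplacians the energy is weighted by the degrees. No incoherence and no restriction on the rank are assumed. The threshold one half is sharp for every estimator, and the dependence on the number of outliers is optimal. Under the same condition and a polylogarithmic spectral gap, $\ell_1$ fitting on the low-rank space is exact. Finally, on every pair of graphs with combinatorial Laplacians, FRPCAG is within a constant factor of the minimax error for smooth matrices with slightly more outliers.
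\end{abstract}

\section{Introduction}

Collections of images, videos and other high dimensional signals are redundant, and they often contain entries that are simply wrong. Robust PCA \cite{candes} describes the redundancy by a low-rank matrix and the wrong entries by a sparse one. When similarities between the samples and between the features are available as two graphs, one can ask instead for a matrix that is smooth on both. This is the FRPCAG model of Shahid, Perraudin, Kalofolias, Puy and Vandergheynst \cite{frpcag}, whose iterations need no singular value decomposition.

How much corruption can this model remove? If both graphs consist of disconnected clusters and the penalties are strong, it computes a median on each block of the data matrix. It then succeeds when the outliers are a minority in each block. Real graphs have no exact blocks. We show that a spectral form of the minority condition is sufficient on arbitrary graphs.

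\subsection{Focus of this work}
We observe $X=X^*+E\in\mathbb R^{p\times n}$. The clean matrix $X^*$ belongs to the space $\LR$ of matrices whose rows and columns are spanned by the first $k_1$ and $k_2$ Laplacian eigenvectors of the two graphs. We study the distance from the FRPCAG solution $U^*$ to $X^*$. The main theorem is deterministic, so the graphs may have been built from $X$.

\subsection{FRPCAG and Related Work}
For a convex loss $\phi$ and a penalty weight $\gamma$, the main theorem of \cite{frpcag} reads
\begin{equation}\label{eq:old}
\phi(U^*-X)+\gamma\Delta(U^*)\le\phi(E)+\gamma\rho\|X^*\|_F^2 .
\end{equation}
Here $\Delta(U^*)$ is the energy of $U^*$ in the high graph frequencies and $\rho$ is the sum of the two spectral gap ratios. (We quote the inequality reached at the end of the proof in \cite{frpcag}. The displayed statement there has $\gamma_1,\gamma_2$ on the left.) The model was extended to other graph filters in \cite{lrmg}. The compressive method of \cite{cpca} uses \eqref{eq:old} as an input, and its Laplacian decoder has an error bound involving the Frobenius norm of the noise and $\sqrt\rho\,\|X^*\|_F$.

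Since $\Delta$ vanishes on all of $\LR$, a small $\Delta(U^*)$ does not make $U^*$ close to $X^*$. Moreover, one outlier makes $\phi(E)$ arbitrarily large. For the $\ell_1$ loss the outliers can be cancelled against $\phi(U^*-X)$, but this leaves the error on the corrupted entries, which is then the quantity to control.

\subsection{Our Contributions}
Write $E=S+N$, where $S$ contains the outliers and $N$ is arbitrary dense noise. In this summary the Laplacians are combinatorial, and $S$ has at most $s\ge2$ nonzero entries. These entries carry at most a fixed fraction $\theta<1/2$ of the energy of each matrix in $\LR$.
\begin{enumerate}
\item For every $\gamma$ we obtain a version of \eqref{eq:old} that has $\|U^*-X^*\|_1$ on the left and $2\|N\|_1+O(s/\gamma)$ in place of $\phi(E)$. Up to an explicit value of $\gamma$, we prove for all $1\le q\le\infty$ that
\[
\|U^*-X^*\|_q\le C_\theta\Big(\|N\|_q+\frac{\min\{q,\log s\}\,s^{1/q}}{\gamma}\Big).
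\]
This is Theorem~\ref{thm:main}, our main result.
\item With a tuned $\gamma$, the error due to the outliers is linear in $\rho$ (Corollary~\ref{cor:gap}), whereas \eqref{eq:old} works at the scale $\sqrt\rho$. If $\rho\le c_\theta/\log^2(np)$ and $N=0$, then $\ell_1$ fitting on $\LR$ returns $X^*$ exactly (Theorem~\ref{thm:exact}).
\item When $k_1k_2$ and the coherence are not too large, randomly placed outliers are tolerated at any rate below $1/2$, or below $1$ if their signs are random. We also get entrywise bounds for dense noise without moments (Section~\ref{sec:random}).
\item The threshold $1/2$ and both terms of the bound are sharp (Proposition~\ref{prop:sharp}), and FRPCAG is nearly minimax on every pair of graphs (Theorem~\ref{thm:minimax}).
\end{enumerate}

\subsection{Connections and differences with the state-of-the-art}
\begin{itemize}
\item The closest robustness result is that of Tsitsvero, Barbarossa and Di Lorenzo \cite{tbd}, who bring the $\ell_1$ recovery argument of Logan and of Donoho and Stark \cite{ds} to bandlimited graph signals. It requires that the corrupted set carry less than half of the \emph{$\ell_1$ norm} of every bandlimited signal. The standard coherence bound certifies this for at most a fraction $1/(2k)$ of the entries, where $k$ is the dimension of the signal space, here $k_1k_2$. Our condition concerns the \emph{energy}. It is checked by computing one eigenvalue, and it allows fractions close to $1/2$ for large $k$. Chen et al.\ \cite{chen} give a condition of uncertainty-principle type for locating outliers with an $\ell_0$ program.
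\item Nikolova \cite{nikolova} showed that nonsmooth losses fit many entries exactly. Hohage and Werner \cite{hw} proved amplitude-free rates for $L^1$ Tikhonov regularization of inverse problems when the corrupted set is small. These works do not give a threshold on graphs.
\item Garc\'ia Trillos and Murray \cite{gtm} used barrier functions and a maximum principle to get uniform bounds for Laplacian regression, with random geometric graphs, smooth losses and bounded independent noise. We also use barriers, but our graphs and outliers are arbitrary. Chatterjee and Ghoshal \cite{cg} give pointwise formulas on arbitrary graphs for a different penalty, total variation.
\item Our barrier solves an obstacle problem, and is an odometer of the divisible sandpile of Levine and Peres \cite{lp}. Exponential test functions and the passage from a spectral gap to exponential tails are classical \cite{moser,gm}, as is the use of correctors in homogenization. The new step is Lemma~\ref{lem:size}, which bounds the barrier from the energy condition alone.
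\end{itemize}

Products, quotients and inequalities between $p\times n$ matrices are entrywise, as are the norms $\|\cdot\|_q$ and the parts $H_\pm=\max\{\pm H,0\}$. The letters $x,y$ denote entry positions, and $\one_A$ is the indicator matrix of a set $A$ of positions. Logarithms are natural. Table~\ref{tab:not} lists the other notation.

\begin{table}[htbp]
\caption{Main notation}\label{tab:not}
\centering
\begin{tabular}{|c|l|}\hline
$\Lg$, $\Qf$ & joint Laplacian and its quadratic form\\\hline
$\LR$, $\Pi$, $k$ & low-rank space, its orthogonal projector, its dimension $k_1k_2$\\\hline
$\rho$, $\Delta$ & sum of the gap ratios, high frequency energy\\\hline
$\psi$, $\kappa$ & degree weights and their maximum\\\hline
$\nu$ & coherence of $\LR$ (used only in Section~\ref{sec:working})\\\hline
$\sigma_\Omega$, $\delta(\Omega)$ & sign matrix and margin of a set $\Omega$\\\hline
$W$, $B_q$ & barrier and the bound on its $\ell_q$ norm\\\hline
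\end{tabular}
\end{table}

\section{Fast Robust PCA on Graphs (FRPCAG)}

Let $\Lg_1\in\mathbb R^{n\times n}$ and $\Lg_2\in\mathbb R^{p\times p}$ be the Laplacians of undirected graphs $G_1,G_2$ with nonnegative weights. Both are combinatorial, or both are normalized and all degrees are positive. Their eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$ and $0=\omega_1\le\dots\le\omega_p$, with orthonormal eigenvectors $\mathbf q_j$ and $\mathbf p_i$. Fix $1\le k_1<n$ and $1\le k_2<p$ with $\lambda_{k_1+1},\omega_{k_2+1}>0$. As in \cite{frpcag}, $\LR$ is the span of the matrices $\mathbf p_i\mathbf q_j^\top$ with $i\le k_2$ and $j\le k_1$. The remaining eigenvectors are the columns of $\bar Q_{k_1}$ and $\bar P_{k_2}$. Set
\[
\rho=\frac{\lambda_{k_1}}{\lambda_{k_1+1}}+\frac{\omega_{k_2}}{\omega_{k_2+1}},\qquad
\Delta(U)=\|U\bar Q_{k_1}\|_F^2+\|\bar P_{k_2}^\top U\|_F^2 .
\]
With the weights $\gamma_1=\gamma/\lambda_{k_1+1}$ and $\gamma_2=\gamma/\omega_{k_2+1}$ of \cite{frpcag}, where $\gamma>0$, the model is
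\begin{equation}\label{eq:model}
\min_U\ \|U-X\|_1+\gamma_1\tr(U\Lg_1U^\top)+\gamma_2\tr(U^\top\Lg_2U).
\end{equation}
The two penalties add up to $\gamma\Qf(U)$, where
\[
\Lg U=\frac{U\Lg_1}{\lambda_{k_1+1}}+\frac{\Lg_2U}{\omega_{k_2+1}},\qquad \Qf(U)=\langle\Lg U,U\rangle .
\]
The symmetric operator $\Lg$ has eigenvalue $\lambda_j/\lambda_{k_1+1}+\omega_i/\omega_{k_2+1}$ at $\mathbf p_i\mathbf q_j^\top$. Therefore
\begin{equation}\label{eq:spec}
0\preceq\Lg\preceq\rho I\ \text{ on }\LR,\qquad \Lg\succeq I\ \text{ on }\LR^\perp,\qquad \Qf(U)\ge\Delta(U).
\end{equation}

\subsection{Optimality conditions}
The objective in \eqref{eq:model} is convex and coercive. Its minimizers $U^*$ are characterized by
\begin{equation}\label{eq:kkt}
2\gamma\Lg U^*=\xi,\qquad \|\xi\|_\infty\le1,\qquad \xi_x=\sgn(X_x-U^*_x)\ \text{ whenever }X_x\ne U^*_x .
\end{equation}

\subsection{The best bound for a general loss}
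We first note that only the constants in \eqref{eq:old} can be improved if nothing but convexity is known about the loss.

\begin{prop}\label{prop:general}
Replace the $\ell_1$ norm in \eqref{eq:model} by a proper, nonnegative, even, convex function $\phi$. If $X=X^*+E$ with $X^*\in\LR$, every minimizer satisfies
\[
\phi(U^*-X)+2\gamma\Delta(U^*)\le\phi(E)+\tfrac12\gamma\rho\|X^*\|_F^2 .
\]
Equality occurs for every pair of graphs, every $\gamma$ and every finite value of $\phi(E)$.
\end{prop}
\begin{proof}
Compare $U^*$ with $U^*+t(X^*-U^*)$, use convexity of $\phi$, and let $t\downarrow0$. This gives
$\phi(U^*-X)+2\gamma\langle\Lg U^*,U^*-X^*\rangle\le\phi(E)$. By \eqref{eq:spec},
\[
\langle\Lg U^*,U^*-X^*\rangle=\Qf(U^*-\tfrac12X^*)-\tfrac14\Qf(X^*)\ge\Delta(U^*)-\tfrac14\rho\|X^*\|_F^2 .
\]
For equality take $X^*=\mathbf p_{k_2}\mathbf q_{k_1}^\top$, $X=\frac12X^*+t\,\mathbf p_1\mathbf q_{k_1+1}^\top$ with $t^2\ge\rho/4$, and $\phi(R)=2\gamma|\langle\Lg X,R\rangle|$. Since $-2\gamma\Lg X\in\partial\phi(0)$, the matrix $U^*=X$ is a minimizer. We have $\Delta(U^*)=t^2$ and $\phi(E)=2\gamma(t^2-\rho/4)$.
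\end{proof}

From now on the loss is the $\ell_1$ norm.

\section{The Graph Between the Entries}

The last proof uses only the spectrum of $\Lg$. Robustness comes from the signs of its coefficients: $\Lg_{xy}\le0$ for $x\ne y$.

For combinatorial Laplacians let $\psi$ be the all-ones matrix. For normalized ones let $\psi_{ij}$ be proportional to the square root of the product of the degrees of $i$ in $G_2$ and $j$ in $G_1$, scaled so that $\min_x\psi_x=1$. In both cases $\Lg\psi=0$. Put
\[
\kappa=\max_x\psi_x,\qquad \psi(A)=\sum_{x\in A}\psi_x .
\]
Thus $\kappa=1$ for all combinatorial Laplacians and for normalized Laplacians of regular graphs. A \emph{block} is the product of a connected component of $G_2$ and one of $G_1$. We will use three standard facts.

\begin{itemize}
\item With $c_{xy}=-\Lg_{xy}\psi_x\psi_y\ge0$ for $x\neq y$, the identity $\Lg\psi=0$ gives
\begin{equation}\label{eq:form}
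\En(u,v):=\langle\Lg(\psi u),\psi v\rangle=\tfrac12\sum_{x\ne y}c_{xy}(u_x-u_y)(v_x-v_y).
\end{equation}
Hence $\ker\Lg$ is spanned by the matrices $\psi\one_C$, where $C$ is a block. By \eqref{eq:spec} these lie in $\LR$. Taking $u=R/\psi$ and $v=\one_{\{u>t\}}$ gives
\begin{equation}\label{eq:level}
\langle\Lg R,\psi\one_{\{R>t\psi\}}\rangle\ge0\qquad\text{for all $R$ and $t$.}
\end{equation}
\item If $Z\ge0$ and $Z_x=0$, then $(\Lg Z)_x\le0$. Applying this to $H_+$ and $H_-$ gives a contraction property and Kato's inequality:
\begin{equation}\label{eq:kato}
\Qf(H_+)+\Qf(H_-)\le\Qf(H),\qquad \Lg H_\pm\le\one_{\{\pm H>0\}}|\Lg H| .
\end{equation}
\item For $t\ge0$ the symmetric operator $e^{-t\Lg}$ has nonnegative coefficients and fixes $\psi$. Its operator norms on $\ell_\infty$ and $\ell_1$ are therefore at most $\kappa$.
\end{itemize}

\section{Our Motivation: Outliers in the minority on graphs}

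We first say what it means for a set of entries to be a minority. We then attach to such a set a matrix that dominates the effect of any outliers placed on it, and show that this matrix is small.

\subsection{The low-rank space provides a notion of minority}
Let $\sigma_\Omega=2\one_\Omega-1$, which equals $1$ on $\Omega$ and $-1$ elsewhere.

\begin{defn}
The \emph{margin} of a set $\Omega$ of entries is
\[
\delta(\Omega)=\min_{Z\in\LR,\ \|Z\|_F=1}\Big(\sum_{x\notin\Omega}\frac{Z_x^2}{\psi_x}-\sum_{x\in\Omega}\frac{Z_x^2}{\psi_x}\Big).
\]
\end{defn}

The margin is at most $1$, and it does not increase when $\Omega$ grows. If $\kappa=1$, then $\delta(\Omega)=1-2\theta$, where $\theta$ is the largest fraction of the energy of a matrix in $\LR$ that lies on $\Omega$. The number $\theta$ is the concentration eigenvalue studied in \cite{tbd}. If also $\rho=0$, then $\theta=\max_C|\Omega\cap C|/|C|$ over the blocks $C$.

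For a general subspace, a positive margin does not make $\ell_1$ fitting robust. Take the line spanned by $z=(3\sqrt m,1,\dots,1)\in\mathbb R^{m+1}$ with $m>9$, and let $\Omega$ be the last $m$ coordinates. Then $\theta=1/10$, but the $\ell_1$ fit to the pure corruption $M\one_\Omega$ is $Mz$. Any proof must therefore use the graphs.

\subsection{A barrier absorbs the outliers}

\begin{defn}
Let $0<\eta<1$. An \emph{$\eta$-barrier} for $\Omega$ is a matrix $W\ge0$ such that $\Lg W\ge\sigma_\Omega+\eta$, with equality on $\{W>0\}$.
\end{defn}

\begin{lem}\label{lem:exist}
If $\langle\sigma_\Omega+\eta,\psi\one_C\rangle<0$ for every block $C$, then $\Omega$ has an $\eta$-barrier $W$. It has at most $2\kappa|\Omega|/(1-\eta)$ nonzero entries, and $\|\Lg W\|_\infty\le1+\eta$.
\end{lem}
\begin{proof}
Put $r=\sigma_\Omega+\eta$ and minimize $\frac12\Qf(W)-\langle r,W\rangle$ over $W\ge0$. The set where this function is nonpositive is bounded. Otherwise, normalizing an unbounded sequence in it would give a nonzero limit $Z\ge0$ with $\Qf(Z)=0$ and $\langle r,Z\rangle\ge0$. Such a $Z$ is a nonnegative combination of the $\psi\one_C$, which contradicts the hypothesis. So a minimizer exists, and its optimality conditions say that it is an $\eta$-barrier.

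Let $A=\{W>0\}$. By \eqref{eq:level},
\[
0\le\langle\Lg W,\psi\one_A\rangle=\langle r,\psi\one_A\rangle\le2\psi(\Omega)-(1-\eta)\psi(A),
\]
which bounds $|A|$. Finally $\Lg W=r$ on $A$, and $-1\le r\le\Lg W\le0$ outside $A$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $W$ be an $\eta$-barrier for $\Omega$. Let $Y,N$ be any matrices such that $X-Y\le N$ outside $\Omega$ and $4\gamma\|\Lg Y\|_\infty\le\eta$. For every solution $U^*$ of \eqref{eq:model} and every $1\le q\le\infty$,
\[
\Big\|\Big(U^*-Y-\frac W{2\gamma}\Big)_+\Big\|_q\le\kappa\Big(\frac4\eta\Big)^{1/q}\|N_+\|_q .
\]
\end{lem}
\begin{proof}
By \eqref{eq:kkt}, $\xi_x>(\sigma_\Omega)_x$ is possible only if $x\notin\Omega$ and $U^*_x\le X_x$. Thus, whatever the value of $\gamma$,
\begin{equation}\label{eq:sign}
\xi\le\sigma_\Omega+2\one_{\{U^*-Y\le N\}} .
\end{equation}
Let $R=U^*-Y-W/(2\gamma)$. Since $R\le U^*-Y$,
\[
2\gamma\Lg R=\xi-2\gamma\Lg Y-\Lg W\le2\one_{\{R\le N\}}-\eta/2 .
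\]
Inserting this in \eqref{eq:level} gives, for every $t\geq 0$,
\[
\psi(\{R>t\psi\})\le\frac4\eta\,\psi(\{N>t\psi\}).
\]
Multiply by $qt^{q-1}$ and integrate over $t>0$. We obtain
$\sum_x\psi_x^{1-q}(R_x)_+^q\le(4/\eta)\sum_x\psi_x^{1-q}(N_x)_+^q$.
Now use $1\le\psi\le\kappa$. The case $q=\infty$ follows by taking a limit.
\end{proof}

\subsection{A positive margin makes the barrier small}
For $0<\delta\le1$ and an integer $s\ge1$ define
\begin{equation}\label{eq:B}
T=\log\frac{20\kappa}{\delta},\qquad B_q=\kappa T\big(3T+\min\{q,\log s\}\big)(4\kappa s)^{1/q}.
\end{equation}
For $s=0$ put $B_q=0$.

\begin{lem}\label{lem:size}
If $|\Omega|\le s$ and $\delta(\Omega)\ge\delta>0$, then $\Omega$ has a $(\delta/2)$-barrier $W$ with at most $4\kappa s$ nonzero entries such that
\[
\|W\|_q\le B_q\quad(1\le q\le\infty),\qquad \Qf(W)\le\tfrac32B_1 .
\]
\end{lem}
\begin{proof}
For $s=0$ take $W=0$, so let $s\ge1$. Put $r=\sigma_\Omega+\delta/2$. For a block $C$, the margin condition with $Z=\psi\one_C$ gives
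$\langle\sigma_\Omega,\psi\one_C\rangle\le-\delta\|\psi\one_C\|_F^2\le-\delta\psi(C)$.
Lemma~\ref{lem:exist} thus provides a barrier $W$ whose support $A$ satisfies $|A|\le4\kappa s$.

In this proof we use the inner product $(u,v)=\sum_x\psi_x^2u_xv_x$ and write $\|\cdot\|$ for its norm. The operator $\mathcal Ku=\Lg(\psi u)/\psi$ is self-adjoint, and $(\mathcal Ku,v)=\En(u,v)$. Each $e^{-t\mathcal K}$ is a contraction for $\|\cdot\|$, has nonnegative coefficients and fixes the constants. By \eqref{eq:spec}, the space $\mathcal V=\{Z/\psi:Z\in\LR\}$ is invariant, and $\mathcal K\succeq I$ on its orthogonal complement. Let $\mathcal P=e^{-T\mathcal K}$ and $J=r/\psi$. Then
\begin{equation}\label{eq:J}
|J|\le\tfrac32,\qquad J\le\tfrac32\one_\Omega,\qquad (J,v^2)\le-\tfrac\delta2\|v\|^2\quad(v\in\mathcal V).
\end{equation}
The last inequality follows from the margin condition, because $(J,v^2)=\sum_xr_xZ_x^2/\psi_x$ for $Z=\psi v$.

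\emph{Step 1: we extend the last inequality to all matrices $g$.} Write $\mathcal Pg=g_1+g_2$ with $g_1\in\mathcal V$ and $g_2\perp\mathcal V$. Then $\|g_1\|\le\|g\|$ and $\|g_2\|\le e^{-T}\|g\|$. By \eqref{eq:J},
\[
(J,(\mathcal Pg)^2)\le-\tfrac\delta2\|g_1\|^2+3\|g_1\|\|g_2\|+\tfrac32\|g_2\|^2
\le-\tfrac\delta2\|\mathcal Pg\|^2+5e^{-T}\|g\|^2 .
\]
By Jensen's inequality $\mathcal P(g^2)-(\mathcal Pg)^2\ge0$. The inner product of this matrix with the constant $1$ is
\[
V=\|g\|^2-\|\mathcal Pg\|^2\le2T\En(g,g),
\]
where we used $1-e^{-2T\lambda}\le2T\lambda$ on the spectrum of $\mathcal K$. Hence
\[
(\mathcal PJ,g^2)=(J,\mathcal P(g^2))\le(J,(\mathcal Pg)^2)+\tfrac32V
\le\big(-\tfrac\delta2+5e^{-T}\big)\|g\|^2+2V .
\]
Since $5e^{-T}\le\delta/4$, we get
\begin{equation}\label{eq:smooth}
(\mathcal PJ,g^2)\le-\tfrac\delta4\|g\|^2+4T\En(g,g).
\end{equation}

\emph{Step 2: we replace $J$ by $\mathcal PJ$ in the equation of the barrier.} The matrix $w=W/\psi$ satisfies $\mathcal Kw=J$ on $A$. Let
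\[
\chi=\int_0^Te^{-t\mathcal K}J\,dt,\qquad u=w-\chi-\tfrac32T .
\]
Then $\mathcal K\chi=J-\mathcal PJ$ and $|\chi|\le\frac32T$. Consequently $w-3T\le u\le w$, and $\mathcal Ku=\mathcal PJ$ on the set $\{u>0\}\subseteq A$.

\emph{Step 3: we test this equation with an exponential.} Let $G(t)=e^{t_+/(2T)}-1$ and $F(t)=e^{t_+/T}-1$. Then $F=G^2+2G$, and $F'=4T(G')^2$ except at $0$. The Cauchy--Schwarz inequality gives
\[
(t-t')(F(t)-F(t'))\ge4T(G(t)-G(t'))^2\qquad(t,t'\in\mathbb R).
\]
Put $g=G(u)\ge0$. The matrix $F(u)$ vanishes outside $\{u>0\}$, so \eqref{eq:form} and Step 2 yield
\[
4T\En(g,g)\le\En(u,F(u))=(\mathcal PJ,g^2)+2(\mathcal PJ,g).
\]
By \eqref{eq:J}, $2(\mathcal PJ,g)\le3(\mathcal P\one_\Omega,g)\le3\kappa\sqrt s\,\|g\|$. When we insert this and \eqref{eq:smooth}, the terms $4T\En(g,g)$ cancel. What remains is
\[
\|g\|_F\le\|g\|\le12\kappa\sqrt s/\delta .
\]

\emph{Step 4: we deduce the bounds.} Since $w\le u_++3T$,
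\[
\sum_{x\in A}e^{w_x/T}\le e^3\sum_{x\in A}(1+g_x)^2
\le e^3\Big(2\sqrt{\kappa s}+\frac{12\kappa\sqrt s}\delta\Big)^2
\le\frac{196e^3\kappa^2s}{\delta^2}\le se^{3T}.
\]
It follows that $\|w\|_\infty\le T(3T+\log s)$, and so $\|w\|_q\le T(3T+\log s)|A|^{1/q}$. It also follows that $|\{w>3T^2+Tt\}|\le se^{-t}$ for $t\ge0$. For finite $q$ this gives
\[
\|(w-3T^2)_+\|_q^q\le sT^q\int_0^\infty qt^{q-1}e^{-t}\,dt\le s(Tq)^q,
\]
and so $\|w\|_q\le3T^2|A|^{1/q}+Tqs^{1/q}$. The two estimates and $W\le\kappa w$ give $\|W\|_q\le B_q$. Finally $\Qf(W)=\langle r,W\rangle\le\frac32\|W\|_1$.
\end{proof}

\subsection{Theoretical Analysis}
We can now state the main result. The positive and the negative outliers only need to be minorities separately.

\begin{thm}\label{thm:main}
Let $X=X^*+S+N$ with $X^*\in\LR$. Suppose that each of the sets $\Omega_+=\{S>0\}$ and $\Omega_-=\{S<0\}$ has at most $s$ entries and margin at least $\delta>0$. Let $B_q$ be given by \eqref{eq:B}, and let $U^*$ be any solution of \eqref{eq:model}.
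\begin{enumerate}
\item[(i)] For every $\gamma>0$,
\begin{equation}\label{eq:main1}
\frac\delta2\|U^*-X^*\|_1+\gamma\Delta(U^*)\le2\|N\|_1+\frac{B_1}\gamma+\gamma\rho\|X^*\|_F^2 .
\end{equation}
\item[(ii)] If $8\gamma\|\Lg X^*\|_\infty\le\delta$, then for every $1\le q\le\infty$,
\begin{equation}\label{eq:main2}
\|U^*-X^*\|_q\le\kappa\Big(\frac8\delta\Big)^{1/q}\|N\|_q+\frac{B_q}\gamma .
\end{equation}
If also $N=0$, then $U^*$ and $X^*$ differ in at most $8\kappa s$ entries.
\end{enumerate}
Part (ii) holds even when $X^*\notin\LR$.
\end{thm}
\begin{proof}
Let $H=U^*-X^*$, and let $W^+,W^-$ be the barriers given by Lemma~\ref{lem:size} for $\Omega_+,\Omega_-$. We have $X-X^*\le N$ outside $\Omega_+$ and $-(X-X^*)\le-N$ outside $\Omega_-$. Also, $-U^*$ solves \eqref{eq:model} for the data $-X$.

(i) Multiply \eqref{eq:sign}, with $Y=X^*$, by $H_+$. Do the same for the data $-X$ with $H_-$, and add. This gives
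\[
\langle\xi,H\rangle\le\langle\sigma_{\Omega_+},H_+\rangle+\langle\sigma_{\Omega_-},H_-\rangle+2\|N\|_1 .
\]
By the definition of a barrier,
\begin{equation}\label{eq:pair}
\langle\sigma_{\Omega_+},H_+\rangle+\langle\sigma_{\Omega_-},H_-\rangle+\tfrac\delta2\|H\|_1
\le\langle\Lg W^+,H_+\rangle+\langle\Lg W^-,H_-\rangle .
\end{equation}
As $\Lg\succeq0$, we have $\langle\Lg W^\pm,H_\pm\rangle\le\gamma\Qf(H_\pm)+\Qf(W^\pm)/(4\gamma)$. By \eqref{eq:kato} and Lemma~\ref{lem:size}, the right side of \eqref{eq:pair} is at most $\gamma\Qf(H)+B_1/\gamma$. On the other hand, \eqref{eq:kkt} gives
\[
\langle\xi,H\rangle=2\gamma\langle\Lg U^*,H\rangle=\gamma\big(\Qf(U^*)+\Qf(H)-\Qf(X^*)\big).
\]
Hence $\frac\delta2\|H\|_1+\gamma\Qf(U^*)\le2\|N\|_1+B_1/\gamma+\gamma\Qf(X^*)$, and \eqref{eq:spec} yields \eqref{eq:main1}.

(ii) Put $R^\pm=(\pm H-W^\pm/(2\gamma))_+$. Lemma~\ref{lem:compare} with $\eta=\delta/2$, applied to the data $\pm X$, gives $\|R^\pm\|_q\le\kappa(8/\delta)^{1/q}\|N_\pm\|_q$. The matrices $R^+,R^-$ have disjoint supports, and so do $N_+,N_-$. Therefore $\|R^++R^-\|_q\le\kappa(8/\delta)^{1/q}\|N\|_q$. Both claims now follow from Lemma~\ref{lem:size} and
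\[
|H|\le R^++R^-+\frac{W^++W^-}{2\gamma}.\qedhere
\]
\end{proof}

\subsection{Remarks on the theoretical analysis}
The magnitudes of the entries of $S$ appear in neither bound. For fixed $\delta$ and $\kappa$ we have $B_1=O(s)$, $B_2=O(\sqrt s)$ and $B_\infty=O(\log(es))$, with no further dependence on the dimensions, the rank or the graphs. The algorithm does not know the splitting $E=S+N$, so the bounds hold for the best admissible one. The splitting $S=0$ is always admissible, with $\delta=1/\kappa$. Thus \eqref{eq:main1} controls the full error under the hypotheses of \eqref{eq:old} alone.

\section{Working of FRPCAG}\label{sec:working}

We now relate Theorem~\ref{thm:main} to the spectral gaps and to random noise. Let
\[
\nu=\sqrt{np}\,\max_x\|\Pi\one_{\{x\}}\|_F,\qquad \beta=30\kappa\rho\log(e\nu).
\]
The number $\nu$ is the product of the two cumulative coherences used in \cite{cpca}. It always satisfies $\sqrt k\le\nu\le\sqrt{np}$.

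\subsection{The error is linear in the spectral gap ratio}
We need a Bernstein inequality for $\LR$. The method, a polynomial inequality applied along the heat flow, is used on the Hamming cube in \cite{ei}. See \cite{io} for another semigroup approach.

\begin{lem}\label{lem:bern}
For $Z\in\LR$ and $q\in\{1,\infty\}$ we have $\|\Lg Z\|_q\le\beta\|Z\|_q$.
\end{lem}
\begin{proof}
We may assume $\rho>0$ and $\|Z\|_q=1$. Take $Y$ of dual norm one and let $f(t)=\langle e^{-t\Lg}Z,Y\rangle$ for $t\ge0$. Then $|f|\le\kappa$. Each row of the symmetric operator $\Lg^je^{-t\Lg}\Pi$ has Euclidean norm at most $\rho^j\nu/\sqrt{np}$, hence $\ell_1$ norm at most $\rho^j\nu$. So $|f^{(j)}|\le\rho^j\nu$.

Let $d=\lfloor\log(e\nu)\rfloor\ge1$ and $t_0=(d+1)/(e^2\rho)$. On $[0,t_0]$, the Taylor polynomial $\pi$ of $f$ at $0$ of degree $d$ satisfies
\[
|f-\pi|\le\nu\frac{(\rho t_0)^{d+1}}{(d+1)!}\le\nu e^{-(d+1)}\le1 .
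\]
Markov's inequality \cite{be} states that $|\pi'|\le(2d^2/t_0)\max_{[0,t_0]}|\pi|$ on this interval. Hence
$|\langle\Lg Z,Y\rangle|=|\pi'(0)|\le4e^2\kappa\rho d\le\beta$.
\end{proof}

\begin{cor}\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, let $\rho>0$, $\|X^*\|_\infty\le m$ with $m>0$, and $\gamma=\delta/(8\beta m)$. Then for all $1\le q\le\infty$,
\[
\|U^*-X^*\|_q\le\kappa(8/\delta)^{1/q}\|N\|_q+8\beta mB_q/\delta .
\]
\end{cor}
\begin{proof}
By Lemma~\ref{lem:bern}, $8\gamma\|\Lg X^*\|_\infty\le\delta$. Apply \eqref{eq:main2}.
\end{proof}

For comparison with \eqref{eq:old}, fix $\delta$ and $\kappa$, let $N=0$, and suppose that $m$ is comparable to the root mean square entry of $X^*$. The corollary gives
\[
\frac{\|U^*-X^*\|_F^2}{\|X^*\|_F^2}=O\Big(\rho^2\,\frac s{np}\,\log^2(e\nu)\Big).
\]
On the same scale, \eqref{eq:old} bounds only $\Delta(U^*)$, and by $\rho+\|S\|_1/(\gamma\|X^*\|_F^2)$. If $\rho=0$, every $\gamma$ is allowed in \eqref{eq:main2}, and the outlier term vanishes as $\gamma\to\infty$.

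\subsection{Exact recovery with the graph eigenvectors}
If the eigenvectors are available, the penalties can be replaced by the constraint $U\in\LR$, as in \cite{tbd}. The barrier then gives exact recovery from the energy condition.

\begin{thm}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, assume $4\beta B_\infty\le\delta$. Every minimizer $\hat U$ of $\|U-X\|_1$ over $\LR$ satisfies
\[
\|\hat U-X^*\|_1\le8\|N\|_1/\delta .
\]
In particular $\hat U=X^*$ if $N=0$.
\end{thm}
\begin{proof}
Let $H=\hat U-X^*\in\LR$ and $E=S+N$. Suppose $H_x>0$. Then $|E_x-H_x|-|E_x|$ is at least $-H_x$ if $x\in\Omega_+$, and at least $H_x-2(N_x)_+$ otherwise. The case $H_x<0$ is symmetric. Since $\|E-H\|_1\le\|E\|_1$, summation gives
\[
0\le\langle\sigma_{\Omega_+},H_+\rangle+\langle\sigma_{\Omega_-},H_-\rangle+2\|N\|_1 .
\]
Inequality \eqref{eq:pair} holds for every matrix $H$. By \eqref{eq:kato} and Lemmas~\ref{lem:size} and~\ref{lem:bern}, its right side is
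\[
\langle W^+,\Lg H_+\rangle+\langle W^-,\Lg H_-\rangle\le B_\infty\|\Lg H\|_1\le\tfrac\delta4\|H\|_1 .
\]
Thus $\frac\delta4\|H\|_1\le2\|N\|_1$.
\end{proof}

Since $s\le np$ and $\nu\le\sqrt{np}$ may always be assumed, the condition $4\beta B_\infty\le\delta$ holds whenever $\rho\le c/\log^2(np)$, with $c>0$ depending only on $\delta$ and $\kappa$.

\subsection{Random outliers and heavy-tailed noise}\label{sec:random}
In this subsection the graphs and $X^*$ are fixed before the noise is drawn.

\begin{cor}\label{cor:random}
Let $t\ge0$, $0<\alpha\le1/2$ and $0<\epsilon<1$. Suppose $\{E>t\}\subseteq\Theta_+$ and $\{E<-t\}\subseteq\Theta_-$, where each of the random sets $\Theta_\pm$ contains the entries independently, with probabilities at most $\frac12-\alpha$. If
\[
\alpha\ge\alpha_0:=\kappa\nu\sqrt{\frac{32\log(2k/\epsilon)}{np}},
\]
then with probability at least $1-\epsilon$ there is a splitting $E=S+N$ with $\|N\|_\infty\le t$ to which Theorem~\ref{thm:main} applies, with $\delta=\alpha/\kappa$ and $s=\max|\Theta_\pm|$.
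\end{cor}
\begin{proof}
Let $N$ be $E$ clipped to $[-t,t]$, so that $\Omega_\pm\subseteq\Theta_\pm$. Let $\Theta$ be either random set. Let $z_x\in\mathbb R^k$ list the values at $x$ of an orthonormal basis of $\LR$. Then $\sum_xz_xz_x^\top=I$ and $\|z_x\|_2^2\le\nu^2/(np)$. The number $-\delta(\Theta)$ is the largest eigenvalue of
\[
\sum_x\frac{(\sigma_\Theta)_x}{\psi_x}\,z_xz_x^\top,
\]
and the mean of this matrix is at most $-(2\alpha/\kappa)I$.

The matrix Hoeffding inequality \cite[Theorem 1.3]{tropp} says that independent, centered, symmetric $k\times k$ matrices with $Y_x^2\preceq A_x^2$, for fixed $A_x$, satisfy
$\mathbb P(\lambda_{\max}(\sum Y_x)\ge a)\le ke^{-a^2/(8v)}$, where $v=\lambda_{\max}(\sum A_x^2)$. Squares here are matrix squares. For our centered summands take $A_x=2z_xz_x^\top$, so that $v\le4\nu^2/(np)$. With $a=\alpha/\kappa$ we obtain $\mathbb P(\delta(\Theta)<\alpha/\kappa)\le\epsilon/2$. A union bound finishes the proof.
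\end{proof}

With $t=0$, this covers randomly placed outliers of arbitrary values at rate $\frac12-\alpha$. It also covers the rate $1-2\alpha$ when the signs are independent and fair. If $p=n$, $k_1=k_2$, $\nu^2=O(k)$ and $\alpha,\epsilon,\kappa$ are fixed, the rank $k_1$ can be of order $n/\sqrt{\log n}$.

For dense noise, suppose that the entries of $E$ are independent and that
$\mathbb P(\pm E_x>t)\le\frac12-\frac t{4\tau}$ for $0\le t\le\tau$. Centered Gaussian and Cauchy noise of scale $\tau$ both qualify. Let $b>0$ be an upper bound on $\|\Lg X^*\|_\infty$. Suppose that $\alpha=\max\{\alpha_0,\log(np)\sqrt{b/\tau}\}$ is at most $1/4$, and take $t=4\tau\alpha$ and $\gamma=\alpha/(8\kappa b)$. Since $\alpha\ge(np)^{-1/2}$, we have $B_\infty\le C_\kappa\log^2(np)$. So \eqref{eq:main2} gives, with probability at least $1-\epsilon$,
\[
\|U^*-X^*\|_\infty\le4\kappa\tau\alpha+\frac{8\kappa bB_\infty}{\alpha}
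\le C'_\kappa\Big(\tau\nu\sqrt{\frac{\log(2k/\epsilon)}{np}}+\log(np)\sqrt{\tau b}\Big).
\]
For $\kappa=1$, $\rho=0$ and $k$ equal blocks, $b$ can be arbitrarily small and $\nu=\sqrt k$. The bound then has the order attained by block averaging under Gaussian noise.

\section{Optimality Results}

Throughout this section the Laplacians are combinatorial.

\subsection{Comparison with all estimators on the same graphs}
For $b>0$, the minimax error for smooth matrices with $s$ outliers is
\[
\mathcal M_q(s,b)=\inf_\Phi\ \sup\big\{\|\Phi(Y+S)-Y\|_q:\ \|\Lg Y\|_\infty\le b,\ |\{S\ne0\}|\le s\big\}.
\]
The infimum runs over all maps $\Phi$, which may depend on the graphs and on $s,b,q$.

\begin{thm}\label{thm:minimax}
Let $0<\eta<1$ and $\gamma=\eta/(4b)$. Suppose $X=Y+S$, where $\|\Lg Y\|_\infty\le b$ and $S$ has at most $s$ nonzero entries. On every pair of graphs and for all $1\le q\le\infty$, every solution of \eqref{eq:model} satisfies
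\[
\|U^*-Y\|_q\le\frac8\eta\,\mathcal M_q(s',b),\qquad s'=\Big\lceil\frac s{1-\eta}\Big\rceil .
\]
\end{thm}
\begin{proof}
We start with the usual two-point argument. Let $Z$ have at most $2s'$ nonzero entries and $\|\Lg Z\|_\infty\le b$. Write $Z=Z_1+Z_2$, each part having at most $s'$ nonzero entries. The data $Z-2Z_2=-Z+2Z_1$ can come from $Z$ or from $-Z$, so $\mathcal M_q(s',b)\ge\|Z\|_q$.

If some block $C$ has at most $2s'$ entries, the multiples of $\one_C$ show that $\mathcal M_q(s',b)=\infty$. Otherwise, with $\Omega_\pm=\{\pm S>0\}$, every block satisfies
$\langle\sigma_{\Omega_\pm}+\eta,\one_C\rangle\le2s-(1-\eta)|C|<0$.
Lemma~\ref{lem:exist} gives $\eta$-barriers $W^\pm$ with at most $2s'$ nonzero entries and $\|\Lg W^\pm\|_\infty\le2$. Taking $Z=bW^\pm/2$ shows that $\|W^\pm\|_q\le2\mathcal M_q(s',b)/b$. Lemma~\ref{lem:compare} with $N=0$, applied to $\pm X$, gives
$|U^*-Y|\le(W^++W^-)/(2\gamma)$, and the claim follows.
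\end{proof}

The same $\gamma$ serves all $s$ and all $q$, and no margin is assumed.

\subsection{Sharpness of the main theorem}

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $\rho=0$, and suppose that a block has $2m$ entries. For margin zero and $N=0$, no estimator has a finite worst-case error. For margin $\delta\in(0,1]$ with $\delta m$ an integer, every estimator has error at least $\frac12(2/\delta)^{1/q}\|N\|_q$ on some instance, with $\|N\|_q$ arbitrarily large.
\item[(b)] For every $s=2^h-2$ with $h\ge2$, there are connected graphs and a set of $s$ entries of margin at least $1/2$ with the following property. For every $\gamma$, some outliers on this set, with $X^*=N=0$, force
\[
\|U^*-X^*\|_q\ge\frac{\min\{q,\log s\}\,s^{1/q}}{96\gamma}\qquad(1\le q\le\infty).
\]
\item[(c)] On any graphs, let $X^*=\mathbf p_{k_2}\mathbf q_{k_1}^\top$ and $N=0$. On any set $\Omega$ there are outliers for which
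$\|U^*-X^*\|_F\ge\rho\|\one_\Omega X^*\|_F/\lambda_{\max}(\Lg)$ for all $\gamma$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Split the block $C$ into halves $C_1,C_2$. The data $M\one_{C_1}=M\one_C-M\one_{C_2}$ can come from $X^*=0$ or from $X^*=M\one_C$. In either case assign $\delta m$ of the $m$ corrupted entries to $N$ and the others to $S$. The support of $S$ then has margin $\delta$. Any estimator errs by at least $\frac12M(2m)^{1/q}$ in one of the two cases. For $\delta=0$ let $M\to\infty$. For $\delta>0$ use $\|N\|_q=M(\delta m)^{1/q}$.

(b) Let $G_2$ be a single edge and $k_1=k_2=1$. Let $G_1$ have layers $V_0,\dots,V_h$ with $|V_j|=2^j$, and join each vertex of $V_j$ to each vertex of $V_{j+1}$ with weight $2^{-j}$. A vertex thus has total weight $2$ to the next layer and $1$ to the previous one, when these exist.

We claim that $\lambda_2\ge1/6$. On signals that sum to zero on every layer, $\Lg_1$ is multiplication by the degree, which is at least $1$. Their orthogonal complement consists of the signals that are constant on layers. For a nonconstant eigenvector of this kind, the differences $d_0,\dots,d_{h-1}$ between consecutive layers satisfy
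\[
\lambda d_j=3d_j-2d_{j+1}-d_{j-1},\qquad d_{-1}=d_h=0 .
\]
This tridiagonal matrix is similar to the symmetric one with diagonal $3$ and off-diagonal entries $-\sqrt2$. So $\lambda\ge3-2\sqrt2>1/6$, which proves the claim.

Let $\Omega$ consist of both rows of the layers $0,\dots,h-2$. It has $s\le np/4$ entries, and $\LR$ is the space of constant matrices, so $\delta(\Omega)\ge1/2$. Take $S=M\one_\Omega$ with $M>B_\infty/\gamma$. By \eqref{eq:main2} we have $U^*<M$, so $2\gamma\Lg U^*=1$ on $\Omega$ by \eqref{eq:kkt}. Lemma~\ref{lem:compare} for the data $-X$, with the empty set and $W=0$, gives $U^*\ge0$.

Let $f_j$ be the mean of $U^*$ on layer $j$. For $j\le h-2$, summing the equation over both rows of the layers $0,\dots,j$ gives
\[
\frac{2\gamma}{\lambda_2}\,2^{j+1}(f_j-f_{j+1})=2^{j+1}-1,
\qquad\text{so}\qquad f_j-f_{j+1}\ge\frac1{24\gamma}.
\]
Hence $f_{h-1-i}\ge i/(24\gamma)$ for $1\le i\le h-1$. That layer has $2^{h-i}\ge s2^{-i}$ entries, so
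$\|U^*\|_q\ge i\,(s2^{-i})^{1/q}/(24\gamma)$.
Choose $i=\lfloor\min\{q,h-1\}\rfloor$. Then $2^{-i/q}\ge\frac12$ and $i\ge\frac12\min\{q,\log s\}$.

(c) We have $\Lg X^*=\rho X^*$. Take $S=-M\sgn(X^*)\one_\Omega$ with $M$ larger than the asserted bound, and let $H=U^*-X^*$. If $\|H\|_\infty\ge M$, we are done. Otherwise \eqref{eq:kkt} gives $\xi_x=-\sgn(X^*_x)$ for all $x\in\Omega$ with $X^*_x\ne0$. Then $|\Lg H|=|\xi/(2\gamma)-\rho X^*|\ge\rho|X^*|$ on $\Omega$, which gives the bound.
\end{proof}

By (a), the threshold is exact and the coefficient of $\|N\|_q$ in \eqref{eq:main2} is within a factor $8$ of the best possible. By (b), the dependence of $B_q/\gamma$ on $s$, $q$ and $\gamma$ cannot be improved. By (c), the first power of $\rho$ in Corollary~\ref{cor:gap} cannot be raised on graphs where $\lambda_{\max}(\Lg)$ is bounded.

\section{Conclusion}
FRPCAG recovers a matrix that is low-rank on two graphs, up to an error that does not depend on the size of the outliers, whenever the outliers have a positive margin. The reason is that a single barrier dominates their effect, and the margin forces this barrier to have small support and exponential tails. The same barrier gives exact recovery for the constrained model and a minimax comparison on arbitrary graphs. We do not claim that the dependence of $B_q$ on $\delta$ and $\kappa$ is optimal, nor that the logarithms in Section~\ref{sec:working} are. The tuned value of $\gamma$ also requires bounds on the margin and on $\|\Lg X^*\|_\infty$, and choosing it from the data is left open.

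\end{document}
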